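# Scale-Independent Robust Multivariate Polynomial Regression without Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We remove the linear-programming oracle from scale-independent robust polynomial regression. Under uniform sampling, the resulting running time is optimal in the degree up to logarithmic factors. The unknown polynomial $p$ has degree at most $d$ in each of $n$ variables. Each label is an arbitrary outlier with probability at most $\rho<1/2$, and the other labels carry adversarial errors of unknown size $\sigma$. Our algorithm returns $\widehat p$ of the same degree with $\|\widehat p-p\|_\infty\le(2+\varepsilon)\sigma$. For fixed $n,\rho,\varepsilon$ and $M$ samples, it uses $\widetilde O(M+d^{\min\{2n,\,1+(n-1)\omega\}})$ exact real operations, whatever the magnitudes of the signal, the noise and the outliers. This is nearly linear in $M$ for uniform samples in every dimension, and for Chebyshev samples in dimension one. It suffices to take $O_{n,\rho}((d/\sqrt\varepsilon)^n\log(d/(\varepsilon\delta)))$ product-Chebyshev samples or $O_{n,\rho}((d^2/\varepsilon)^n\log(1/\delta))$ uniform samples. The main ingredient is a noise-stable Welch–Berlekamp equation with a vector-valued error locator, which makes a single ridge regression insensitive to outliers of any size.

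## 1 Introduction and main result

In robust polynomial regression, a polynomial must be estimated uniformly on a cube although almost half of its observed values are arbitrary. A recent manuscript [1] does this with a number of linear programs that is independent of the scale of the data. We show that the whole computation can be made scale-independent, at a cost that is often close to that of reading the samples.

For $n,d\ge1$, let $\mathcal P_{d,n}$ be the space of real polynomials of degree at most $d$ in each of $n$ variables. Let $\|\cdot\|_\infty$ be the supremum norm on $[-1,1]^n$. We use the statistical model of [1].

- The locations $X_1,\dots,X_M$ are i.i.d. Their law is either uniform or product-Chebyshev, the latter with density $\prod_j(\pi\sqrt{1-x_j^2})^{-1}$.
- The outlier indicators $O_i$ are independent of each other and of the locations, and $\mathbb P(O_i=1)\le\rho<1/2$.
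- If $O_i=0$, then $|Y_i-p(X_i)|\le\sigma$, where $p\in\mathcal P_{d,n}$. The labels are otherwise chosen by an adversary who sees everything.

The algorithm knows $n,d,\rho,\varepsilon,\delta$ and the design law, but not $\sigma$.

**Table 1.** Guarantees for $\delta\le\varepsilon$, omitting constants that depend on $n,\rho$. The error is $(2+\varepsilon)\sigma$, plus a chosen $\xi>0$ in the second row.

| Method | Chebyshev samples | Uniform samples | Computation |
|---|---|---|---|
| Kane et al. [14], $n=1$ | $(d/\varepsilon)\log(d/\delta)$ | $(d/\varepsilon)^2\log(1/\delta)$ | $O(\log d)$ LPs |
| Arora et al. [3, Thm. 3.1] | $(d/\varepsilon)^n\log(d/\delta)$ | $(d/\varepsilon)^{2n}\log(d/\delta)$ | $O(\log(\lVert p\rVert_\infty/\xi))$ LPs |
| [1, Thm. 1.1] | $(d/\varepsilon)^n\log(d/\delta)$ | $(d/\varepsilon)^{2n}\log(d/\delta)$ | $O(\log(d/\varepsilon))$ LPs |
| This work | $(d/\sqrt\varepsilon)^n\log(d/\delta)$ | $(d/\sqrt\varepsilon)^{2n}\log(1/\delta)$ | no LP; total cost (1.1) |

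We work on an *exact-real RAM*. Its unit-cost operations are $+,-,\times,\div$, comparisons, square roots and fair coin flips, and the constant $\pi$ is available. Square roots are taken only of numbers that do not depend on the labels. Appendix A.1 shows how to dispense with the coins.

The notation $\widetilde O$ hides a factor $C\log^C(d/(\varepsilon\delta))$ with $C=C(n,\rho)$. Fix a feasible matrix multiplication exponent $2<\omega<2.373$, and put
$$\kappa_n=\min\{2n,\ 1+(n-1)\omega\}.$$
Thus $\kappa_1=1$, $\kappa_2<3.38$ and $\kappa_3<5.75$.

**Theorem 1.1 (Main theorem).** *Let $n,d\ge1$, $0\le\rho<1/2$, $\varepsilon,\delta\in(0,1/2]$ and $\sigma\ge0$. There is an algorithm, not given $\sigma$, with the following properties.*

1. *Its sample sizes under the product-Chebyshev and uniform designs are*
$$M_C=O_{n,\rho}\Big((d/\sqrt\varepsilon)^{n}\log\frac d{\varepsilon\delta}\Big),\qquad M_U=O_{n,\rho}\Big((d/\sqrt\varepsilon)^{2n}\log\frac1\delta\Big).$$

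2. *With probability at least $1-\delta$, simultaneously for all admissible labels, its output $\widehat p\in\mathcal P_{d,n}$ satisfies*
$$\|\widehat p-p\|_\infty\le(2+\varepsilon)\sigma .$$
*Recovery is therefore exact if $\sigma=0$.*

3. *On every input, its total number of operations is*
$$\widetilde O\Big(M+d^{\kappa_n}+(d/\sqrt\varepsilon)^n\,(d^{\,n-1}+\varepsilon^{-2})\Big).\tag{1.1}$$

Fix $\varepsilon$ and $\delta\le1/3$. Under the uniform design, (1.1) is $\widetilde O(M_U)=\widetilde O(d^{2n})$, and every algorithm needs $\Omega_n(d^{2n})$ samples and operations (Appendix A.2). Under the Chebyshev design, (1.1) is $\widetilde O(d)$ for $n=1$. For every $n$ it is at most nearly quadratic in $\dim\mathcal P_{d,n}$.

If an additive error is allowed, as in [3], then nearly linear time is possible for both designs in every dimension.

**Theorem 1.2 (Additive error).** *Given an integer $b\ge1$, a deterministic algorithm with the same sample sizes and success probability achieves $\|\widehat p-p\|_\infty\le(2+\varepsilon)\sigma+2^{-b}\|p\|_\infty$ in $\widetilde O\big(M+(d/\sqrt\varepsilon)^n(b^{n+1}+\varepsilon^{-2})\big)$ operations.*

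**Proof overview.** A linearly convergent iteration needs about $\log(\|p\|_\infty/\sigma)$ rounds, so we begin with an algebraic step. The Welch–Berlekamp decoder [21] solves $Y_iE(X_i)=F(X_i)$ for a locator $E$ and returns $F/E$. Under noise, the division can lose an exponential factor.

We make $E$ and $F$ vector-valued and impose the equation only along a random subspace at each sample. This leaves enough freedom to require that the first component of $E$ be the constant $1$. The first component of $F$ then estimates $p$ with no division. With a ridge parameter $\tau\ge\sigma$, its $L^2$ error is $O_\rho(\tau)$. The unstable division is used once, to confine the search for $\tau$ to $O_{n,\rho}(d)$ dyadic scales, and bisection selects one of them. Median rounds, local affine fits and a first-order projection then reduce the error to $(2+\varepsilon)\sigma$.

## 2 Partition and algorithm

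This section defines two nested grids and the four steps of the algorithm. The two designs differ only in the sample size.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Write $\mathcal T_j$ for the complex trigonometric polynomials on $\mathbb T^n$ with frequencies in $[-j,j]^n$, and set $D_j=\dim\mathcal T_j=(2j+1)^n$. The norm $\|\cdot\|_2$ refers to normalized Haar measure. For vectors, $\|\mathbf H\|_2^2=\sum_a\|H_a\|_2^2$. Bernstein's inequality states that $\|\partial_aH\|\le j\|H\|$ for $H\in\mathcal T_j$, in both $L^2$ and $L^\infty$.

The *lift* of $q\in\mathcal P_{d,n}$ is $q(\cos\theta_1,\dots,\cos\theta_n)$. The lifts form the real space $\mathcal P$ of real elements of $\mathcal T_d$ that are even in each variable. Let $P$ be the lift of $p$. Let $\Pi$ be the orthogonal projection onto $\mathcal P$ for the real part of the $L^2$ inner product.

Set
$$g=\tfrac12-\rho,\qquad \alpha=\tfrac{1-g}2,\qquad \eta=\tfrac g{20},\qquad \beta=\tfrac\varepsilon{10}.$$
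Let $k$ be the least positive integer with $D_{k+d}\le(1+\eta)D_k$, and put $K=k+d$. Let $m_0\le m$ be the least powers of two for which $h_0=\pi/m_0$ and $h=\pi/m$ satisfy
$$nKh_0\le\eta,\qquad 3^nndh_0\le\tfrac14,\qquad 4\cdot3^{n+3}n^6d^2h^2\le\beta.\tag{2.1}$$
Then $K,m_0=\Theta_{n,\rho}(d)$ and $m=\Theta_{n,\rho}(d/\sqrt\varepsilon)$. The sample sizes are
$$M_C=\lceil16g^{-2}m^n\log(4m^n/\delta)\rceil,\qquad M_U=\lceil16g^{-2}m^{2n}\log(4^{n+1}/\delta)\rceil.\tag{2.2}$$

Divide $\mathbb T^n$ into $(2m)^n$ *fine* cubes of side $h$ and into $(2m_0)^n$ *coarse* cubes of side $h_0$, with a vertex at $0$. Cells are closed in the analysis, and boundary ties are broken by a fixed rule. Let $\ell_0=\lceil8g^{-2}\log(4m^n/\delta)\rceil$, and let $\ell$ be the least odd integer with $\ell\ge2\ell_0/g$.

Place each sample at $\arccos X_i\in[0,\pi]^n$, coordinatewise. If a fine cell of $[0,\pi]^n$ is empty, return $0$. Otherwise build a list for every cell as follows.

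- In each fine cell of $[0,\pi]^n$, keep the first $\ell_0$ samples, or all of them if there are fewer. Repeat them cyclically to obtain $\ell$ entries $(\theta_i,Y_i)$.
- Reflect these lists to the other fine cells of $\mathbb T^n$. Since $P$ is even, reflected inliers are still inliers.
- Give each coarse cell the list of one fixed fine cell inside it.

The sample is *good* if no fine cell of $[0,\pi]^n$ is empty and every list has at most $\alpha\ell$ outlier entries. On a good sample, a median over a list lies in every interval that contains all the inlier values.

The coarse lists contain $N=(2m_0)^n\ell$ entries, which we index by $[N]$. Let $t=A\ell^2$, where $A=A(n,\rho)$ is the integer from Proposition 3.3. Let $s$ be the least integer with $(s-1)D_k\ge tN/2$. For each $i\in[N]$, generate a real $t\times s$ matrix $U_i$. Except with probability $\delta/8$, all the $U_i$ are within $g/100$ in operator norm of independent standard Gaussian matrices (Appendix A.1).

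**Step 1: initialization.** For $\mathbf E\in\mathcal T_k^s$ and $\mathbf F\in\mathcal T_K^s$, define
$$\mathcal R(\mathbf E,\mathbf F)^2=\frac2{tN}\sum_{i=1}^N\big|U_i\big(Y_i\mathbf E(\theta_i)-\mathbf F(\theta_i)\big)\big|^2 .$$
For $\tau\ge0$, let $(\mathbf E,\mathbf F)$ be any solution of the linear least-squares problem
$$\text{minimize }\ \mathcal R(\mathbf E,\mathbf F)^2+\tau^2\|\mathbf E\|_2^2\quad\text{subject to }E_1\equiv1.\tag{2.3}$$
If $\tau>0$, put $Q_\tau=\Pi F_1$. If $\tau=0$, put $Q_0=\Pi Q$, where $Q\in\mathcal T_d$ minimizes $\|Q\mathbf E-\mathbf F\|_2$. Candidates are tested with
$$\Psi(Q)=\max_{R\text{ coarse}}\big|\operatorname{med}_{i\in R}(Y_i-Q(\theta_i))\big|.$$

If $\Psi(Q_0)=0$, take $f_0=Q_0$. Otherwise set
$$\Gamma=1+10^4g^{-2}\sqrt{D_d},\qquad J=2nK+\lceil\log_2\Gamma\rceil,\qquad \tau_j=2^{-j}\Psi(Q_0).$$
An index $1\le j\le J$ has candidate $Q_{\tau_j}$, and it is *accepted* if $\Psi(Q_{\tau_j})\le\Gamma\tau_j$. Index $0$ is accepted with candidate $Q_0$, and index $J+1$ is rejected. Bisect while keeping an accepted left end and a rejected right end. This finds an accepted $j$ with $j+1$ rejected, even if acceptance is not monotone. Let $f_0$ be the candidate of $j$.

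**Step 2: median rounds.** Let $\varphi_j(x)=\sum_{|a|<j}(1-|a|/j)e^{\mathrm iax}$ be the Fejér kernel. Let $V(\theta)=\prod_{a=1}^n(2\varphi_{2d}-\varphi_d)(\theta_a)$ be the product de la Vallée Poussin kernel. Write $c_R$ for the center of $R$. Starting from $f_0$, apply the update
$$f^+(\theta)=\frac1{(2m_0)^n}\sum_{R\text{ coarse}}\Big(f(c_R)+\operatorname{med}_{i\in R}(Y_i-f(\theta_i))\Big)V(\theta-c_R)\tag{2.4}$$
$\lceil\log_2(2\Gamma)\rceil$ times, and call the result $f$.

**Step 3: local affine fits.** Let $w_1,\dots,w_n$ be $2n^2$ times the standard basis vectors of $\mathbb R^n$, and put $w_0=-\sum_{j\ge1}w_j$. For $y\in\mathbb R^{n+1}$, let $a_y$ be the affine function with $a_y(w_j)=y_j$ for $0\le j\le n$.

Let $\mathcal G$ be the grid of fine centers. For $v\in\mathcal G$, let $R_j$ be the fine cell centered at $v+hw_j$. For $i\in R_j$, compute a point $u_i\in w_j+[-\frac12,\frac12]^n$ that is within $\beta/3$ of $(\theta_i-v)/h$ in each coordinate. Starting from $y=0$, apply the map
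$$\mathcal M(y)_j=y_j+\operatorname{med}_{i\in R_j}\big(Y_i-f(\theta_i)-a_y(u_i)\big)\tag{2.5}$$
$\lceil\log_2(3^{n+2}/\beta)\rceil$ times. Set $\widehat y(v)=f(v)+a_y(0)$.

**Step 4: projection.** Use Lemma 5.3 to find a nearly best approximation $\widehat P\in\mathcal P$ to $\widehat y$ on $\mathcal G$. Return the polynomial $\widehat p$ with lift $\widehat P$, in the Chebyshev basis.

## 3 Vector-valued norming and interpolation with arbitrary cell representatives

This section shows that the inliers stably determine every vector polynomial of degree $K$, while a locator of degree $k$ and bounded norm annihilates the outliers. We start with a scalar estimate, proved by the perturbation argument of Duffin and Schaeffer [8].

**Lemma 3.1 (Arbitrary representatives).** *If $I\subseteq[N]$ contains the same number of entries from every coarse cell, then every $H\in\mathcal T_K$ satisfies*
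$$(1-\eta)^2|I|\,\|H\|_2^2\le\sum_{i\in I}|H(\theta_i)|^2\le(1+\eta)^2|I|\,\|H\|_2^2 .$$

*Proof.* Splitting $I$ into layers, we may assume that it has one point $c_R+\xi_R$ in each cell. Since $m_0>K$, the root mean square of an element of $\mathcal T_K$ over the centers equals its $L^2$ norm. Expand
$$H(c_R+\xi_R)-H(c_R)=\sum_{\mathbf a\ne0}\partial^{\mathbf a}H(c_R)\,\xi_R^{\mathbf a}/\mathbf a!.$$
We have $|\xi_R|_\infty\le h_0/2$ and $\|\partial^{\mathbf a}H\|_2\le K^{|\mathbf a|}\|H\|_2$. By the triangle inequality, the root mean square of the left side is at most $(e^{nKh_0/2}-1)\|H\|_2\le\eta\|H\|_2$. □

We use the following theorem of Bandeira, Boedihardjo and van Handel [4, Section 2]. Let $S=S_0+\sum_{j\ge1}\gamma_jS_j$, where the $S_j$ are Hermitian $\nu\times\nu$ matrices, $\nu\ge2$, and the $\gamma_j$ are independent real standard Gaussians. Let $S_{\rm free}=S_0\otimes1+\sum_{j\ge1}S_j\otimes\mathsf s_j$, where $(\mathsf s_j)$ is a free semicircular family. Put
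$$\varsigma^2=\Big\|\sum_{j\ge1}S_j^2\Big\|,\qquad \upsilon^2=\sup_{\|W\|_{HS}\le1}\sum_{j\ge1}|\operatorname{Tr}S_jW|^2 .$$
There is a universal $C$ such that, for every $x\ge0$, with probability at least $1-e^{-x^2}$,
$$\operatorname{sp}(S)\subseteq\operatorname{sp}(S_{\rm free})+C\big\{(\upsilon\varsigma)^{1/2}(\log\nu)^{3/4}+\upsilon x\big\}[-1,1].\tag{3.1}$$
The next lemma is a standard type of consequence, going back to Haagerup and Thorbjørnsen [12]. We derive the form that we need.

**Lemma 3.2 (Smallest singular value).** *Let $Z_j:\mathcal H\to\mathcal K$ be linear maps between nonzero Hilbert spaces of total dimension $\nu$. Suppose they are pairwise orthogonal in the Hilbert–Schmidt inner product, and that for some $0<\Delta\le a$,*
$$a^2I\preceq\sum Z_j^*Z_j\preceq4I,\qquad \sum Z_jZ_j^*\preceq(a-\Delta)^2I .$$
*Let $0<\delta'\le1/2$, and suppose $\max_j\|Z_j\|_{HS}\le c\Delta^2\log^{-3/2}(\nu/\delta')$ for a sufficiently small universal $c>0$. Then, with probability at least $1-\delta'$, the map $Z=\sum\gamma_jZ_j$ satisfies*
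$$\tfrac\Delta2\|x\|\le\|Zx\|\le(4+2\Delta)\|x\|\qquad(x\in\mathcal H).$$

*Proof.* Realize $\mathsf s_j=l_j+l_j^*$ on the full Fock space, where $l_j^*l_{j'}=\delta_{jj'}$. Then $Z_{\rm free}=\sum Z_j\otimes\mathsf s_j=Z_++Z_-$, with $Z_+=\sum Z_j\otimes l_j$ and $Z_-=\sum Z_j\otimes l_j^*$. We have
$$Z_+^*Z_+=\sum Z_j^*Z_j\otimes1,\qquad Z_-Z_-^*=\sum Z_jZ_j^*\otimes1 .$$
Hence $\Delta\|x\|\le\|Z_{\rm free}x\|\le4\|x\|$.

Apply (3.1) to
$$S=\begin{pmatrix}0&Z^*\\Z&-\Delta I\end{pmatrix}.$$
Here $\varsigma\le2$, and Bessel's inequality gives $\upsilon\le\sqrt2\max_j\|Z_j\|_{HS}$. For small $c$, the spectrum of $S$ is therefore within $\Delta/4$ of that of $S_{\rm free}$, with probability at least $1-\delta'$.

By Schur complementation, a number $\lambda>-\Delta$ lies in $\operatorname{sp}(S)$ exactly when $\lambda(\lambda+\Delta)\in\operatorname{sp}(Z^*Z)$. The same holds for the free operators. Thus $\operatorname{sp}(S_{\rm free})$ avoids $(-\Delta,\Delta/2]$, so $\operatorname{sp}(S)$ avoids $[0,\Delta/4]$. It follows that $\operatorname{sp}(Z^*Z)$ avoids $[0,5\Delta^2/16]$, which gives the lower bound. Finally, $\|Z\|\le\|S\|\le4+\Delta+\Delta/4$. □

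Fix a good sample. Using only the locations and indicators, choose $B\subset[N]$ that contains all outlier entries and exactly $\lfloor\alpha\ell\rfloor$ entries of each coarse cell. Put $G=[N]\setminus B$. Then $2|B|/N\le1-g$ and $2|G|/N\ge1+g$. For $I\in\{G,B\}$, define
$$\mathcal A_I\mathbf H=\sqrt{2/(tN)}\,\big(U_i\mathbf H(\theta_i)\big)_{i\in I}.$$

**Proposition 3.3 (Norming and a normalized locator).** *If $A=A(n,\rho)$ is large enough, then with probability at least $1-\delta/2$ over the $U_i$ both of the following hold.*

(a) *Every $\mathbf H\in\mathcal T_K^s$ satisfies $\frac g{10}\|\mathbf H\|_2\le\|\mathcal A_G\mathbf H\|\le5\|\mathbf H\|_2$.*

(b) *Some $\mathbf E^\star\in\mathcal T_k^s$ satisfies $E^\star_1\equiv1$, $\mathcal A_B\mathbf E^\star=0$ and $\|\mathbf E^\star\|_2\le31/g$.*

*Proof.* First suppose that the $U_i$ are exactly Gaussian. Take $A\ge4/\eta$. We have $D_K\le N/\ell$, and minimality of $s$ gives $sD_k\le tN/2+2D_k$. Hence
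$$1\le\frac{2(s-1)D_k}{tN}\le\frac{2sD_K}{tN}\le(1+\eta)^2.\tag{3.2}$$

Consider $Z=\mathcal A_G$ on $\mathcal T_K^s$. The coefficient of the Gaussian $(U_i)_{ab}$ is the rank-one map
$$\mathbf H\mapsto\sqrt{2/(tN)}\,H_b(\theta_i)\,e_{(i,a)}.$$
These maps are pairwise orthogonal. Point evaluation on $\mathcal T_K$ has norm $\sqrt{D_K}$, so their squared Hilbert–Schmidt norms equal $2D_K/(tN)\le2/(A\ell^3)$. Lemma 3.1 and (3.2) give
$$(1-\eta)^2(1+g)I\preceq\sum Z_j^*Z_j\preceq4I,\qquad \sum Z_jZ_j^*=\frac{2sD_K}{tN}I\preceq(1+\eta)^2I .$$
Since $\sqrt{1+g}\ge1+0.4g$, we have $(1-\eta)\sqrt{1+g}-(1+\eta)\ge g/4$.

Next let $\mathcal A_B'$ be the restriction of $\mathcal A_B$ to $\{0\}\times\mathcal T_k^{s-1}$, and consider $Z=(\mathcal A_B')^*$. The same computation gives
$$I\preceq\sum Z_j^*Z_j=\frac{2(s-1)D_k}{tN}I\preceq4I,\qquad \sum Z_jZ_j^*\preceq(1+\eta)^2(1-g)I .$$
Here $1-(1+\eta)\sqrt{1-g}\ge g/4$.

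Apply Lemma 3.2 to both maps, with $\Delta=g/4$ and $\delta'=\delta/8$. In both cases $\nu\le2tN$, so $\log(\nu/\delta')\le\ell(\log A+C_n)$ for a constant $C_n$. The Hilbert–Schmidt condition then follows from $2(\log A+C_n)^3/A\le c^2\Delta^4$, which holds for large $A$. Except with probability $\delta/4$, both maps are thus bounded below by $g/8$ and above by $17/4$.

Let $\mathbf e=(1,0,\dots,0)\in\mathcal T_k^s$. The variable $\frac{tN}2\|\mathcal A_B\mathbf e\|^2$ is chi-squared with at most $tN/2$ degrees of freedom. By Gaussian concentration, $\|\mathcal A_B\mathbf e\|\le2$ except with probability $e^{-tN/4}\le\delta/8$.

Now pass to the actual $U_i$, at a further cost of $\delta/8$ in probability. By Lemma 3.1, each $\mathcal A_I$ changes in norm by at most $\sqrt2(1+\eta)g/100\le g/60$. This proves (a). It also shows that $\|\mathcal A_B\mathbf e\|\le3$ and that $\mathcal A_B'$ has a right inverse of norm at most $10/g$. Choose $\mathbf E'$ with $\mathcal A'_B\mathbf E'=-\mathcal A_B\mathbf e$ and $\|\mathbf E'\|_2\le30/g$. Then $\mathbf E^\star=\mathbf e+\mathbf E'$ satisfies (b). □

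**Remark 3.4 (The threshold 1/2).** The proposition is a stable form of the dimension count $t|B|<(s-1)D_k<sD_K<t|G|$. This count can be arranged for any fixed inlier majority because $D_{k+d}/D_k\to1$ as $k/d\to\infty$.

## 4 Signal-scale-independent least-squares initialization

In this section the sample is good and the conclusions of Proposition 3.3 hold. Neither condition involves the labels. We first bound the errors of the candidates and then analyze the bisection.

**Proposition 4.1 (Stable key equation).** *If $\tau>0$ and $\tau\ge\sigma$, then*
$$\|Q_\tau-P\|_2\le10^4g^{-2}\tau.\tag{4.1}$$
*Moreover,*
$$\|Q_0-P\|_2\le10^4g^{-2}4^{nK}\sigma.\tag{4.2}$$

*Proof.* Write $Y_i=P(\theta_i)+\zeta_i$, so that $|\zeta_i|\le\sigma$ for $i\in G$. For any pair $(\mathbf E,\mathbf F)$,
$$U_i(P\mathbf E-\mathbf F)(\theta_i)=U_i\big(Y_i\mathbf E(\theta_i)-\mathbf F(\theta_i)\big)-\zeta_iU_i\mathbf E(\theta_i).$$
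Both $P\mathbf E-\mathbf F$ and $\mathbf E$ belong to $\mathcal T_K^s$. Taking norms over $G$ and using Proposition 3.3(a), we get
$$\tfrac g{10}\|P\mathbf E-\mathbf F\|_2\le\mathcal R(\mathbf E,\mathbf F)+5\sigma\|\mathbf E\|_2.\tag{4.3}$$

The pair $(\mathbf E^\star,P\mathbf E^\star)$ is feasible in (2.3). Its $i$th residual is $\zeta_iU_i\mathbf E^\star(\theta_i)$, which vanishes for $i\in B$ however large $\zeta_i$ is. Hence
$$\mathcal R(\mathbf E^\star,P\mathbf E^\star)\le5\sigma\|\mathbf E^\star\|_2\le155\sigma/g.\tag{4.4}$$

Suppose $\tau\ge\sigma$ and $\tau>0$. By (4.4), the minimum in (2.3) is at most $26(31\tau/g)^2$. At a minimizer, Cauchy–Schwarz bounds the right side of (4.3) by $26\cdot31\tau/g$. The first component of $P\mathbf E-\mathbf F$ is $P-F_1$. Since $\Pi$ is a contraction that fixes $P$, (4.1) follows.

Now let $\tau=0$. Since $\|\mathbf E\|_2\ge1$, (4.3) and (4.4) give $\|P\mathbf E-\mathbf F\|_2\le1600g^{-2}\sigma\|\mathbf E\|_2$ at any minimizer. Optimality of $Q$ implies
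$$\|(Q-P)\mathbf E\|_2\le3200g^{-2}\sigma\|\mathbf E\|_2 .\tag{4.5}$$
The Mahler measure $\mathfrak M(H)=\exp\int\log|H|$ is multiplicative. For $H\in\mathcal T_j$, Mahler's inequality [16] bounds the sum of the absolute values of the coefficients by $4^{nj}\mathfrak M(H)$. With Jensen's inequality, this gives
$$4^{-nj}\|H\|_2\le\mathfrak M(H)\le\|H\|_2.$$
Therefore $\|(Q-P)E_a\|_2\ge4^{-nK}\|Q-P\|_2\|E_a\|_2$ for each component $a$. Sum the squares, compare with (4.5), and apply $\Pi$ to obtain (4.2). □

**Proposition 4.2 (Choice of scale).** *Step 1 solves $O_{n,\rho}(\log(2d))$ least-squares problems, and $\|f_0-P\|_\infty\le6\Gamma\sigma$.*

*Proof.* The count follows from $J=O_{n,\rho}(d)$. For $Q\in\mathcal P$, we claim that
$$\tfrac12\|Q-P\|_\infty-\sigma\le\Psi(Q)\le\|Q-P\|_\infty+\sigma.\tag{4.6}$$
The upper bound holds for every inlier residual, and hence for every median. For the lower bound, take a coarse cell containing a maximizer of $|Q-P|$. By Bernstein's inequality and (2.1), $Q-P$ varies by at most $\frac12\|Q-P\|_\infty$ on this cell. The median property now gives the claim.

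Every $H\in\mathcal T_d$ satisfies $\|H\|_\infty\le\sqrt{D_d}\|H\|_2$. Thus (4.2) and (4.6) give $\Psi(Q_0)\le2^J\sigma$, that is, $\tau_J\le\sigma$. Likewise, (4.1) shows that every index $1\le j\le J$ with $\tau_j\ge\sigma$ is accepted.

Let $j$ be the index found by bisection. Either $j=J$, or the rejection of $j+1$ shows that $\tau_{j+1}<\sigma$. In both cases $\tau_j\le2\sigma$, so $\Psi(f_0)\le2\Gamma\sigma$. This last bound also holds in the branch $\Psi(Q_0)=0$. By (4.6), $\|f_0-P\|_\infty\le(4\Gamma+2)\sigma$. □

## 5 Median refinement and projection

We now reduce the error from $6\Gamma\sigma$ to $(2+\varepsilon)\sigma$. This section assumes only that the sample is good. The first lemma replaces the minimax program in the median refinement of [14] by a convolution.

**Lemma 5.1 (One-step contraction).** *For real $f\in\mathcal T_{2d}$, the update (2.4) is a real element of $\mathcal T_{2d}$, and*
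$$\|f^+-P\|_\infty\le3^n\sigma+\tfrac14\|f-P\|_\infty .$$

*Proof.* Put $e=P-f$. For an inlier $i\in R$,
$$f(c_R)+Y_i-f(\theta_i)-P(c_R)=(Y_i-P(\theta_i))+e(\theta_i)-e(c_R).$$
By Bernstein's inequality, this has absolute value at most $\sigma+ndh_0\|e\|_\infty$. Hence the coefficient of $V(\theta-c_R)$ in (2.4) differs from $P(c_R)$ by at most the same amount.

Averaging over the coarse centers integrates $\mathcal T_{3d}$ exactly. The Fourier coefficients of $V$ equal $1$ on $[-d,d]^n$. Therefore the average of $P(c_R)V(\theta-c_R)$ is $P(\theta)$. Also $|V|\le\prod_a(2\varphi_{2d}+\varphi_d)(\theta_a)$, so the average of $|V(\theta-c_R)|$ is at most $3^n$. The claim follows from (2.1). □

By Proposition 4.2 and Lemma 5.1, Step 2 ends with
$$\|f-P\|_\infty\le2\cdot3^n\sigma+3\sigma\le3^{n+1}\sigma.\tag{5.1}$$

A single cell median has a bias of first order in $dh$. Step 3 cancels this term by fitting an affine function whose residuals have median zero in $n+1$ separated cells. This is the principle of the Brown–Mood line [6].

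**Lemma 5.2 (Second-order local fit).** *If (5.1) holds, then $|\widehat y(v)-P(v)|\le(1+2\beta)\sigma$ for all $v\in\mathcal G$.*

*Proof.* The barycentric coordinates of the simplex $w_0,\dots,w_n$ are
$$\lambda_0(u)=\frac1{n+1}\Big(1-\frac{u_1+\dots+u_n}{2n^2}\Big),\qquad \lambda_j(u)=\lambda_0(u)+\frac{u_j}{2n^2}.$$
If each coordinate of $u$ moves by at most $1/2$, their total absolute change is at most $1/(2n)$. Thus
$$|a_y(u)-y_j|\le\frac{\|y\|_\infty}{2n}\qquad\text{whenever }|u-w_j|_\infty\le\tfrac12.\tag{5.2}$$

Medians are $1$-Lipschitz in the maximum norm. Moving $y_j$ inside the median in (2.5) and using (5.2), we see that $\mathcal M$ is $\frac12$-Lipschitz. Its fixed point $y^\star$ satisfies
$$\|y^\star\|_\infty\le2\|\mathcal M(0)\|_\infty\le2(1+3^{n+1})\sigma\le3^{n+2}\sigma.$$
The computed $y$ is therefore within $\beta\sigma$ of $y^\star$. Since $a_y(0)$ is the mean of the $y_j$, it remains to prove
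$$|a_{y^\star}(0)-e(v)|\le(1+\beta)\sigma,\qquad e=P-f .\tag{5.3}$$

Let $e_v(u)=e(v)+h\nabla e(v)\cdot u$. Each entry used at $v$ has $|\theta_i-v|_1\le3n^3h$. By Bernstein's inequality, (5.1) and (2.1), the Taylor remainder there is at most
$$\tfrac12(6n^3dh)^2\,3^{n+1}\sigma\le\beta\sigma/2.$$
Replacing $(\theta_i-v)/h$ by $u_i$ changes $e_v$ by at most $2ndh\cdot3^{n+1}\sigma\cdot\beta/3\le\beta\sigma/2$. So every inlier satisfies
$$|Y_i-f(\theta_i)-e_v(u_i)|\le(1+\beta)\sigma .$$

At $y^\star$ all the medians in (2.5) vanish. Each $R_j$ therefore contains an inlier with $Y_i-f(\theta_i)\ge a_{y^\star}(u_i)$. At this $u_i$, the affine function
$$a_z:=e_v+(1+\beta)\sigma-a_{y^\star}$$
is nonnegative. By (5.2), $z_j\ge-\|z\|_\infty/(2n)$ for every $j$. Some coordinate of $z$ must then equal $+\|z\|_\infty$, and so $\sum_jz_j\ge0$. Hence $a_z(0)\ge0$, which is one side of (5.3). The other side is symmetric. □

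It remains to return to degree $d$. We use Frank–Wolfe steps [10] on a smooth surrogate for the maximum norm. As in [15], the method is fast because the relevant projection has small norm on $\ell^\infty$. Write $\|\cdot\|_{\mathcal G}$ for the maximum norm on $\mathcal G$.

**Lemma 5.3 (Projection).** *Let $\widehat y\in\mathbb R^{\mathcal G}$ and $\mathrm{opt}=\min_{Q\in\mathcal P}\|\widehat y-Q\|_{\mathcal G}$. In $\widetilde O(m^n\varepsilon^{-2})$ operations, one can find $\widehat P\in\mathcal P$ with $\|\widehat y-\widehat P\|_{\mathcal G}\le(1+2\beta)\,\mathrm{opt}$.*

*Proof.* Let $\Pi_m$ be the orthogonal projection of $\mathbb R^{\mathcal G}$ onto $\mathcal P|_{\mathcal G}$. It is a discrete convolution with the product Dirichlet kernel, followed by averaging over reflections. The FFT applies it in $\widetilde O(m^n)$ operations. On $[-\pi,\pi]$, the univariate Dirichlet kernel is bounded by $\min\{2d+1,\pi/|x|\}$. Summing this bound over the grid gives
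$$\|\Pi_m\|_{\infty\to\infty}\le\Lambda:=(2+\log(2d+1))^n.$$

Put $z=\widehat y-\Pi_m\widehat y$ and $W=2\|z\|_{\mathcal G}$. Then $W\le2(1+\Lambda)\,\mathrm{opt}\le4\Lambda\,\mathrm{opt}$. Let $r$ be the least even integer with $(1+\beta)^r\ge|\mathcal G|$. The $L^r$ norm for the uniform probability on $\mathcal G$ satisfies
$$\|\cdot\|_r\le\|\cdot\|_{\mathcal G}\le(1+\beta)\|\cdot\|_r.$$
We minimize the convex function $\Phi(x)=\|z-\Pi_mx\|_r^2$ on the box $\|x\|_{\mathcal G}\le W$. A best approximation to $z$ from $\mathcal P$ lies in this box, so the minimum is at most $\mathrm{opt}^2$.

Starting from $x_0=0$, iterate
$$x_{j+1}=x_j+\tfrac2{j+2}(x_j'-x_j),\qquad x_j'=W\operatorname{sign}\big(\Pi_m[(z-\Pi_mx_j)^{r-1}]\big),$$
with powers and signs taken entrywise. The point $x'_j$ minimizes the linearization of $\Phi$ at $x_j$ over the box.

By Hölder's inequality, the second derivative of $\|\cdot\|_r^2$ in a direction $w$ is at most $2(r-1)\|w\|_r^2$. Also $\|\Pi_m(x_j'-x_j)\|_r\le2\Lambda W$. By convexity, the optimality gaps $\Delta_j$ therefore satisfy
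$$\Delta_{j+1}\le\frac j{j+2}\Delta_j+\frac{4H}{(j+2)^2},\qquad H=4r\Lambda^2W^2\le64r\Lambda^4\,\mathrm{opt}^2 .$$
Induction gives $\Delta_j\le4H/(j+2)$ for $j\ge1$.

Stop at $j=\lceil256r\Lambda^4/\beta\rceil=\widetilde O(\varepsilon^{-2})$. Then $\Phi(x_j)\le(1+\beta)\,\mathrm{opt}^2$. The polynomial $\widehat P=\Pi_m(\widehat y+x_j)$ has error at most $(1+\beta)^{3/2}\mathrm{opt}\le(1+2\beta)\,\mathrm{opt}$. □

**Proposition 5.4 (Final error).** *If (5.1) holds, then $\|\widehat p-p\|_\infty\le(2+9\beta)\sigma$.*

*Proof.* Lemma 5.2 gives $\mathrm{opt}\le\|\widehat y-P\|_{\mathcal G}\le(1+2\beta)\sigma$. Hence $Q=\widehat P-P$ satisfies $\|Q\|_{\mathcal G}\le(2+2\beta)(1+2\beta)\sigma$.

We pass from the grid to the torus as in [9]. The gradient of $Q$ vanishes at a maximizer of $|Q|$, and some grid point is within $h/2$ of that maximizer in each coordinate. Taylor's theorem, Bernstein's inequality and (2.1) give
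$$\|Q\|_{\mathcal G}\ge\big(1-\tfrac18(ndh)^2\big)\|Q\|_\infty\ge(1-\beta)\|Q\|_\infty.$$
Finally, $(2+2\beta)(1+2\beta)/(1-\beta)\le2+9\beta$ for $\beta\le1/20$. □

## 6 Probability, sample complexity, and running time

We first show that the sample is good with high probability, and then count operations. For uniform locations we sum the failure probabilities cell by cell, as Kane et al. [14] do in one dimension.

**Lemma 6.1 (Good lists).** *With the sample sizes (2.2), the sample is good with probability at least $1-\delta/2$.*

*Proof.* Let $C$ be a fine cell of $[0,\pi]^n$. Suppose it has probability $\pi_C$ and receives $N_C$ samples, of which $n_C=\min\{N_C,\ell_0\}$ are kept. Say that $C$ fails if $n_C=0$ or if more than $(\rho+g/4)n_C$ of the kept samples are outliers. If $C$ does not fail, the number of outlier entries in its list is at most
$$(\rho+g/4)\,n_C\lceil\ell/n_C\rceil\le(\rho+g/4)\ell+\ell_0/2\le\alpha\ell .$$

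Given the locations, Hoeffding's inequality bounds the failure probability by $e^{-g^2n_C/8}$. This also holds when $n_C=0$. For $0\le x\le1$, the binomial variable $N_C$ satisfies $\mathbb Ee^{-xN_C}\le e^{-xM\pi_C/2}$. So some cell fails with probability at most
$$m^ne^{-g^2\ell_0/8}+\sum_Ce^{-g^2M\pi_C/16}.$$
The first term is at most $\delta/4$. For the Chebyshev design, $\pi_C=m^{-n}$, so the sum is also at most $\delta/4$.

For the uniform design and $j\le m/2$, the $j$th interval from an endpoint has probability
$$\sin\frac{(2j-1)\pi}{2m}\,\sin\frac\pi{2m}\ge\frac j{m^2}.$$
Put $x=\log(4^{n+1}/\delta)$ and use $j_1\cdots j_n\ge1+\sum_a(j_a-1)$. The sum is at most
$$2^n\sum_{j_1,\dots,j_n\ge1}e^{-xj_1\cdots j_n}\le2^ne^{-x}(1-e^{-x})^{-n}\le4^ne^{-x}=\delta/4.\qquad\square$$

Lemma 6.1, Proposition 3.3, the bound (5.1) and Proposition 5.4 prove parts 1 and 2 of Theorem 1.1. For part 3 we use the structure of the normal equations.

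**Lemma 6.2 (Structured systems).** *Let $\mathsf T$ be a Hermitian positive semidefinite matrix indexed by pairs $(j,\mathbf a)$. Suppose that $j$ takes $\widetilde O(1)$ values, that $\mathbf a\in[-k_j,k_j]^n\cap\mathbb Z^n$ with $k_j\le K$, and that the entry at $((j,\mathbf a),(j',\mathbf a'))$ depends only on $j,j'$ and $\mathbf a-\mathbf a'$. Given these values, a solution of a consistent system $\mathsf Tx=y$ can be computed deterministically in $\widetilde O(d^{\kappa_n})$ operations.*

*Proof.* We give two standard methods, one for each term in $\kappa_n$.

The matrix has order $\widetilde O(d^n)$, and the FFT multiplies it by a vector in $\widetilde O(d^n)$ operations. Conjugate gradients started at $0$ stay in the range of $\mathsf T$, where $\mathsf T$ is positive definite. In exact arithmetic they reach a solution in at most $\operatorname{rank}\mathsf T$ steps. This costs $\widetilde O(d^{2n})$.

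For the second method, group the indices by $(j,a_2,\dots,a_n)$. Then $[\mathsf T\mid-y]$ is a $\mu\times(\mu+1)$ array of Toeplitz blocks, where $\mu=\widetilde O(d^{n-1})$. The groups have sizes $r_a\le L:=2K+1$, and $r_{\mu+1}=1$. If block $(a,b)$ has entries $c_{ab}(i-i')$, put $H_{ab}(z)=\sum_ec_{ab}(e)z^{L+e}$.

Represent the $b$th part of a vector by a polynomial $x_b(z)$ of degree less than $r_b$. The $a$th part of its image consists of the coefficients of $z^L,\dots,z^{L+r_a-1}$ in $\sum_bH_{ab}x_b$. So the vector is in the kernel exactly when there are polynomials $\psi_a$ of degree less than $L$ with
$$\sum_bH_{ab}x_b-\psi_a\equiv0\pmod{z^{L+r_a}}\qquad(1\le a\le\mu).\tag{6.1}$$

These are $\mu$ congruences of order at most $2L$ in $2\mu+1$ unknown polynomials. For such a system and any degree shift, [13, Theorem 1.2] computes a shifted-reduced basis of the solution module, deterministically and in $\widetilde O(\mu^\omega L)$ field operations.

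Take the shift to be minus the vector of permitted degrees. By the predictable-degree property of reduced bases, every solution within the degree bounds is a polynomial combination of basis rows that are themselves within the bounds. Since $\mathsf Tx=y$ is consistent, one such row has a nonzero constant $x_{\mu+1}$. Dividing by this constant gives a solution. The cost is $\widetilde O(d^{1+(n-1)\omega})$. □

**Proposition 6.3 (Operation count).** *On every input, the algorithm runs within the bound (1.1).*

*Proof.* Note that $\ell,t,s=\widetilde O(1)$, that $N=\widetilde O(d^n)$, and that $2n-1\le\kappa_n$. We use the nearly linear algorithms for univariate multiplication, power-series division and multipoint evaluation [11, Chapters 8–10].

*Lists.* Roots of unity of order a power of two are computed with square roots. So is $e^{\mathrm i\arccos x}=x+\mathrm i\sqrt{1-x^2}$. Binary search assigns the samples to cells, and the lists cost $\widetilde O(M+m^n)$ in total. Further bisections of the angles give the points $u_i$, in $O(\log(1/\beta))$ steps each.

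*Evaluation.* To evaluate an element of $\mathcal T_{2d}$ exactly at $N'\ge d$ entries, perform one univariate multipoint evaluation for each frequency vector of the last $n-1$ variables. This costs $\widetilde O(d^{n-1}N')$. It amounts to $\widetilde O(d^{2n-1})$ for the coarse lists and $\widetilde O(d^{n-1}m^n)$ for the fine lists.

*Step 1.* With $\mathbf H=(\mathbf E,\mathbf F)$, we can write $\mathcal R^2=\sum_i\mathbf H(\theta_i)^*W_i\mathbf H(\theta_i)$ for explicit $2s\times2s$ matrices $W_i$. Apart from the diagonal term $\tau^2$, the matrix and right side of the normal equations consist of the moments
$$\sum_i(W_i)_{jj'}e^{\mathrm i\mathbf a\cdot\theta_i},\qquad|\mathbf a|_\infty\le2K .$$
For fixed $j,j',a_2,\dots,a_n$, these are the first $4K+1$ Taylor coefficients of a rational function $\sum_ic_i/(1-e^{\mathrm i\theta_{i,1}}z)$. Adding the fractions along a binary tree and dividing costs $\widetilde O(N)$. All the moments thus cost $\widetilde O(d^{2n-1})$.

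Normal equations are always consistent, so Lemma 6.2 applies. It also applies to the minimization of $\|Q\mathbf E-\mathbf F\|_2$. There the data are Fourier coefficients of $\sum_a|E_a|^2$ and $\sum_a\overline{E_a}F_a$, which the FFT provides. Including the evaluations of $\Psi$, Step 1 costs $\widetilde O(d^{\kappa_n})$.

*Steps 2–4.* Each round of Step 2 uses one evaluation on the coarse lists, the medians, and $O(1)$ FFTs. Step 3 uses one evaluation on the fine lists and $\widetilde O(1)$ operations per grid point. Lemma 5.3 bounds the cost of Step 4. Adding these costs gives (1.1). □

Theorem 1.1 is now proved.

*Proof of Theorem 1.2.* Put $b'=b+\lceil\log_2(3^{n+2}/\beta)\rceil$, $\xi=2^{-b'}$ and $\sigma'=\sigma+\xi\|P\|_\infty$. Omit Step 1, and run $b'$ rounds of Step 2 from $f=0$. Then run Steps 3 and 4.

Throughout, replace the exact values $f(\theta_i)$ by the Taylor approximations of [2]. Locate $\theta_i$ within its fine cell to accuracy $\xi h$ by bisection. Then evaluate the Taylor polynomial of $f$ of total degree $b'-1$ about the center of that cell. By Bernstein's inequality and $ndh\le1/12$, the error is at most
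$$\big(2ndh\xi+(ndh)^{b'}\big)\|f\|_\infty\le\xi\|f\|_\infty.$$
One FFT gives a partial derivative at all fine centers, so evaluation on all lists costs $\widetilde O(b'^nm^n)$. This yields the stated operation count.

The evaluation error acts as additional inlier noise. With $e=P-f$, the total noise is at most $\sigma'+\xi\|e\|_\infty$. Lemma 5.1 then gives $\|e^+\|_\infty\le3^n\sigma'+\frac12\|e\|_\infty$. After $b'$ rounds,
$$\|e\|_\infty\le2\cdot3^n\sigma'+\xi\|P\|_\infty\le3^{n+1}\sigma'.$$
The noise in Step 3 is therefore at most $(1+\beta/3)\sigma'$. Proposition 5.4 at this noise level bounds the final error by
$$(2+9\beta)(1+\beta/3)\sigma'\le(2+\varepsilon)\sigma'\le(2+\varepsilon)\sigma+2^{-b}\|p\|_\infty.\qquad\square$$

## 7 Significance, related work, and limitations

We compare Theorem 1.1 with earlier algorithms, identify the borrowed ingredients, and say what remains open.

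The closest result is [1, Theorem 1.1], which answered a question of Arora et al. [3] in an LP-oracle model. Both papers build on the univariate algorithm of Kane, Karmalkar and Price [14]. We keep their Chebyshev partition, their cellwise inlier majority, and their plan of an initializer followed by median refinement. The torus lift and the kernel $V$ also appear in the analysis of [1].

Theorem 1.1 replaces the oracle by an explicit operation count. It also halves the exponent of $1/\varepsilon$ in both sample bounds of [1], and removes the factor $\log d$ from the uniform bound.

General LP solvers do not give (1.1). The standard polynomial bounds depend on the accuracy or on the encoding length of the labels, which brings back the dependence on scale. The method of Vavasis and Ye [20] has a bound that depends only on the constraint matrix, so it does avoid the labels. That bound is of order $M^{3.5}$ iterations times the logarithm of a condition number, and each iteration solves linear systems. Nearly linear robust regression is known in other models [7], with Euclidean error and a small contamination rate.

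The key equation is due to Welch and Berlekamp [21]. Multivariate locators for random errors appear in the decoding of Reed–Muller codes [19]. Bouland et al. [5] give a noisy Welch–Berlekamp theorem that uses an NP oracle and amplifies the noise exponentially in the degree. Fitted locators over the reals are also used in coded computation [18]. To our knowledge, the new step here is the randomly projected vector locator with a constant component, together with its degree-independent stability bound (4.1). The spectral estimate behind it is that of [4], and the structured solvers are classical or taken from [13].

Three limitations remain.

- For Chebyshev samples with $n\ge2$, the scale-independent cost $\widetilde O(d^{\kappa_n})$ is not nearly linear. At $\sigma=\rho=0$ the task is already exact multivariate interpolation at scattered points, for which nearly quadratic time is the subject of recent work [17].
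- The counts refer to exact real arithmetic. We make no claim about bit complexity or floating-point stability.
- We claim optimality only in $d$. The dependence on $n$ and $\rho$ and the logarithmic factors in the running time are large and have not been optimized.

## A Randomness, a lower bound, and an extension

This appendix explains how the matrices $U_i$ are generated, justifies the optimality statement after Theorem 1.1, and records a wider outlier model.

### A.1 Generating the matrices

For independent uniform $u,u'\in(0,1)$, the Box–Muller variable $\gamma=\sqrt{-2\log u}\,\cos(2\pi u')$ is standard Gaussian. Use coins for the first $j$ binary digits of $u$ and $u'$. The remaining digits are needed only in the analysis.

If $u\ge2^{-j/2}$, these digits determine $\gamma$ to within $O(2^{-j/4})$. Power series, after scaling $u$ by a power of two, compute it to this accuracy in $j^{O(1)}$ operations. A suitable $j=O_\rho(\log(stN/\delta))$ makes all $stN$ entries accurate to $g/(100\sqrt{st})$, except with probability $\delta/8$. This gives the operator-norm accuracy required in Section 2, at cost $\widetilde O(d^n)$.

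In the exact-real model, the coins can be read from the first coordinate $x$ of one additional location. Record the sign of $x$. Then replace $x$ by $2|x|-1$ for the uniform law, or by $2x^2-1$ for the Chebyshev law. The new value has the same law and is independent of the recorded sign. Repeating this produces independent fair coins, so the algorithm of Theorem 1.1 can be made deterministic.

### A.2 Optimality under the uniform design

The corner construction behind the sample lower bounds of [3, 14] also bounds the running time. Let $\sigma>0$, and define $\phi$ by $\phi(\cos\theta)=\varphi_{d+1}(\theta)/(d+1)$. This polynomial has degree $d$ and satisfies $\phi(1)=1$ and $0\le\phi(x)\le\min\{1,\,2/(d^2(1-x))\}$ on $[-1,1]$.

The polynomial $q(\mathbf x)=6\sigma\prod_j\phi(x_j)$ has norm $6\sigma$. It exceeds $\sigma$ only on a set $\Omega$ of uniform measure at most $(6/d^2)^n$. Zero labels are admissible for $p=0$, and the labels $q(X_i)\mathbf 1_\Omega(X_i)$ are admissible for $p=q$. No output is within $2.5\sigma$ of both polynomials.

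The two executions agree until the algorithm accesses a sample located in $\Omega$. If it accesses at most $T$ samples, this happens with probability at most $T(6/d^2)^n$. Success with probability $2/3$ in both cases therefore requires $T\ge\frac13(d^2/6)^n$.

### A.3 Location-dependent outliers

The indicators enter the probability analysis only through Hoeffding's inequality in Lemma 6.1, which is applied after conditioning on the locations. Both theorems therefore remain valid if the indicators are only conditionally independent given the locations, with conditional probabilities at most $\rho$.
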